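# What finitely many spike-triggered moments can reveal about a neuron's filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spike-triggered average and covariance give biased estimates of the filters of a linear–nonlinear (LN) neuron unless the stimulus is highly symmetric. We ask whether the fault lies with the moments or only with the way they are decoded. For any stimulus density with an exponential moment, we show that finitely many spike-triggered moments determine, for a typical neuron, the filter subspace up to a linear ambiguity which we identify exactly. When the ambiguity vanishes, a moment estimator converges at rate $N^{-1/2}$. When it does not, no function of finitely many moments can resolve it. For white noise, finitely many moments suffice if and only if the marginal density solves a linear differential equation with polynomial coefficients. Two orders never suffice for bounded white noise, while three suffice, in closed form, for uniform flicker. For almost all mixtures of up to about $d^2/4$ elliptical distributions in dimension $d$, second moments already determine a single filter.

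## 1. Introduction

The usual first step in analysing a sensory neuron is to reduce the recording to a few averages: the firing rate, the mean stimulus before a spike, and the covariance of those stimuli. The averages are then interpreted through the LN model

$$p(\text{spike}\mid x)=f(\Pi_Kx), \tag{1}$$

where $\Pi_K$ projects the stimulus onto the subspace $K$ spanned by the cell's filters and $f$ is an unknown function with values in $[0,1]$.

Paninski (2003) determined when the two standard interpretations are valid. Apart from a nondegeneracy condition on $f$, the spike-triggered average (STA) always points along the filter exactly when the stimulus is radially symmetric (see also Eaton 1986, Chichilnisky 2001). The usual spike-triggered covariance (STC) method always works exactly when the stimulus is Gaussian. He therefore proposed an estimator which uses the whole spike-triggered distribution, as did Sharpee *et al* (2004).

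These negative results concern two particular ways of decoding two particular moments, and a better decoder can do more. Samengo and Gollisch (2013) extended STC to elliptical stimuli by reading its spectrum differently. Other methods pass the same moments through nonlinear maps (Pillow and Simoncelli 2006, Fitzgerald *et al* 2011), and one could also collect higher moments. Hence our question: *for which stimulus ensembles can $K$ be recovered from finitely many spike-triggered moments, by any decoder at all?*

We have not found this question in the literature. Inverse-moment methods in statistics (Li 1991, Yin and Cook 2003) assume that $E(x\mid\Pi_Kx)$ is linear, which holds for all $K$ only for elliptical stimuli. Li and Dong (2009) and Ma and Zhu (2012) avoid this assumption by using functions with conditional mean zero given $\Pi_Kx$. We borrow that idea, but their functions are not in general polynomials, so their equations cannot be evaluated from stored moments. Averaging the score $\nabla\log p$ (Stoker 1986) is a moment method in the special case where $\log p$ is a polynomial.

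We give a necessary and sufficient condition, valid for any number of filters, and then work it out for white noise, for stationary ensembles and for mixture models of natural images.

## 2. Notation; outline

The stimulus space is $X=\mathbb R^d$, and $\mathcal G$ is the set of its $m$-dimensional subspaces, $1\le m<d$. Throughout, the stimulus has a known density $p$ with $Ee^{c|x|}<\infty$ for some $c>0$. No smoothness is required of $p$ or $f$.

Let $\mathcal P_n$ be the polynomials on $X$ of degree at most $n$. The *moment vector* of the neuron $(K,f)$ is the linear functional

$$\mu^n(K,f):\ P\mapsto E[P(x)f(\Pi_Kx)],\qquad P\in\mathcal P_n .$$

It is equivalent to the firing probability together with the spike-triggered moments up to order $n$. From $N$ i.i.d. stimuli $x_i$ with responses $s_i\in\{0,1\}$, it is estimated by $\hat\mu^n(P)=N^{-1}\sum_i s_iP(x_i)$.

A subspace $V\in\mathcal G$ is *compatible* with $(K,f)$ at order $n$ if $\mu^n(V,g)=\mu^n(K,f)$ for some $g:V\to[0,1]$. Order $n$ *identifies* the neuron if $K$ is the only compatible subspace.

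The *null polynomials* of a subspace $V$ are

$$\mathcal N_V=\{P \text{ polynomial}: E(P\mid\Pi_Vx)=0\},\qquad \mathcal N_V^n=\mathcal N_V\cap\mathcal P_n .$$

The moment vectors of neurons with subspace $V$ span the annihilator $W_V^n$ of $\mathcal N_V^n$.

Some nonlinearities must be excluded at any fixed order, since $f$ may have the same moments as a constant. A statement holds for *typical* $f$ if it holds whenever $\mu^n(K,f)$ avoids the zeros of some nonzero polynomial on $W_K^n$. The familiar requirement that the STA be nonzero is a condition of this kind. Typical $f$ form an open set in $L^1(p)$. They are also dense, because a segment ending at a typical $f$ contains only finitely many exceptions.

Section 3 contains the general criterion, and section 4 expresses it in terms of differential equations for $p$. Section 5 treats white noise, and section 6 asks when two or three orders are enough. Proofs are collected in the appendix.

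## 3. The closure of the filter subspace

Multiplying a null polynomial of $K$ by $k\cdot x$, with $k\in K$, gives another null polynomial. Vectors outside $K$ may share this property, and we define the *closure* of $K$ as

$$\bar K=\{w\in X:\ (w\cdot x)\,\mathcal N_K\subset\mathcal N_K\}. \tag{2}$$

It is the largest subspace containing $K$ that has the same null polynomials as $K$.

**Theorem 1 (What the moments determine).** *The dimension of $\bar K$ is the same for almost every $K\in\mathcal G$. Moreover:*

*(a) There is a finite $n_0=n_0(p,m)$ such that, for $n\ge n_0$, almost every $K$ and typical $f$, every subspace compatible at order $n$ lies in $\bar K$.*

*(b) For every $n$, every $K$ and every $f$ with $0<f<1$, all $V\subset\bar K$ sufficiently close to $K$ in $\mathcal G$ are compatible at order $n$. If $\mathcal N_K^n=\{0\}$, all $V$ sufficiently close to $K$ are compatible.*

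*(c) If two neurons with different subspaces have the same nonzero $\mu^n$, no estimator that is a function of $\hat\mu^n$ and $N$ is consistent for both.*

*In particular, some finite order identifies almost every $K$, for typical $f$, if and only if $\bar K=K$ for almost every $K$.*

The equations relating $K$ to the moments are nonlinear, so one might expect curved families of solutions, or isolated false solutions far from $K$. At high enough order neither occurs outside $\bar K$. The remaining ambiguity is the freedom to move $K$ inside a linear space which does not depend on $f$.

The main step in the proof shows that a subspace $V\not\subset\bar K$ imposes infinitely many linear constraints beyond those imposed by $K$. Some finite order then supplies more constraints than $V$ has parameters.

The corresponding estimator is

$$\hat K=\operatorname*{argmin}_{V\in\mathcal G}\ \operatorname{dist}(\hat\mu^n,W_V^n),$$

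in any fixed Euclidean norm, defined arbitrarily when there is no unique minimizer. It requires no bandwidth and no estimate of $f$.

**Theorem 2 (Convergence rate).** *Suppose $\bar K=K$ for almost every $K$, and let $n\ge n_0$. For almost every $K$ and typical $f$, $N^{1/2}(\hat K-K)$ is asymptotically normal with mean zero, in local coordinates on $\mathcal G$.*

## 4. Differential equations for the stimulus density

Here we take $m=1$ and write $k$ both for the filter and for the line it spans. Suppose that, for some $r$ and some polynomials $Q_\beta$,

$$\sum_{|\beta|=r}\partial^\beta(Q_\beta\,p)=0 \tag{3}$$

in the sense of distributions. We then call $P(x;k)=\sum_{|\beta|=r}Q_\beta(x)k^\beta$ a *symbol* of $p$.

**Theorem 3 (Computing the closure).** *For almost every $k$, the space $\mathcal N_k$ is spanned by the symbols of $p$ evaluated at $k$, and*

$$\bar k=\{w:\ (w\cdot\nabla_k)P(\,\cdot\,;k)\in\mathcal N_k\text{ for every symbol }P\}.$$

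*In particular, $\bar k\ne X$ for almost every $k$ if and only if $p$ satisfies a nontrivial equation of the form (3).*

Thus the moments constrain the filter exactly only if $p$ solves a differential equation, and the list of these equations determines how much is constrained. The passage from polynomials with zero regression to differential equations is a classical device in characterization theory (Laha and Lukacs 1960).

A continuous symmetry provides one such equation. If $p$ is invariant under the linear maps $e^{tA}$, then $\operatorname{div}(Ax\,p)=0$, with symbol $k\cdot Ax$. Radial symmetry means invariance for all skew-symmetric $A$. It turns out that a single $A$ can be enough.

**Proposition 4 (One symmetry).** *(a) If $p$ is invariant under $e^{tA}$ for all $t$, then $\dim\bar k\le d-\frac12\operatorname{rank}A$ for almost every $k$.*

*(b) Let $A$ be skew-symmetric and invertible, with $e^{tA}$ periodic. For an $L^1$-open and dense set of invariant densities on the unit ball, $\bar k=k$ for almost every $k$.*

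Part (b) applies to band-limited periodic signals without a constant term, with $A$ the time derivative. For most ensembles of such signals, stationarity alone makes the filter recoverable from finitely many moments.

## 5. Holonomic ensembles and white noise

A density on $\mathbb R^d$ is *holonomic* if the distributions $x^\alpha\partial^\beta p$ with $|\alpha|+|\beta|\le n$ span a space of dimension $O(n^d)$ (Bernstein 1972). For $d=1$ this says that $p$, or equivalently its characteristic function, solves a nontrivial linear differential equation with polynomial coefficients.

The Gaussian, uniform, Laplace, gamma and beta densities are holonomic. Directly from the definition, the class is closed under finite mixtures, independent products and invertible affine maps. Such functions also arise in moment inversion (Batenkov 2009), where the unknown function is itself holonomic. Here the unknown $f$ is arbitrary.

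**Theorem 5 (Holonomic stimuli).** *(a) If $p$ is holonomic, then $\bar K=K$ for every $K$.*

*(b) If the coordinates of $x$ are independent, with densities $q_1,\dots,q_d$, then for almost every $K$*

$$\bar K=K+\operatorname{span}\{e_i:\ q_i\text{ is not holonomic}\}.$$

*(c) If the coordinates are i.i.d. with a holonomic density $q$, then almost every $K$ is identified, for typical $f$, at an order which depends on $q$ and $m$ but not on $d$.*

For white noise, then, there are only two possibilities. If the marginal is holonomic, a fixed order suffices however long the filters are. If it is not, then at every order, for almost every $K$, a neuron with $0<f<1$ can be imitated exactly using any nearby subspace.

**Example.** Take white noise with marginal density proportional to $\exp(-|t|^\gamma)$ on $[-L,L]$, where $\gamma>0$ and $L=\infty$ is allowed if $\gamma\ge1$. Finitely many moments identify typical neurons if and only if $\gamma$ is rational.

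Without some structure, failure is the rule: for a residual set of densities on a cube, $\bar K=X$ for almost every $K$. Both claims are proved in section A.4.

## 6. When are low orders enough?

### 6.1. Bounded flicker

Paninski (2003, figure 3) showed by simulation that STC performs poorly for stimuli uniform on a hypercube. The next result shows that no decoder can remove the bias, and that one more order can.

**Theorem 6 (Bounded white noise).** *(a) If the coordinates of $x$ are independent and bounded, then $\mathcal N_K^2=\{0\}$ for almost every $K$. For such $K$, order two identifies no neuron with $0<f<1$.*

*(b) Let $x$ be uniform on $[-1,1]^d$ and $m=1$. Put $S_{ij}=E[x_i(1-x_j^2)\mid\text{spike}]$ for $i\ne j$. For every filter $k$ and every $f$ with positive firing probability,*

$$k_jS_{ij}=k_iS_{ji}. \tag{4}$$

*If $f$ is monotone and $f(k\cdot x)$ is not almost surely constant, then $S_{ij}\neq0$ exactly when $k_i\ne0$. Hence order three identifies every such neuron.*

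For uniform flicker the STA can therefore be replaced by the formula $k_i/k_j=S_{ij}/S_{ji}$.

### 6.2. Mixture models

Let $p$ be a mixture of $R$ components. Component $r$ is the law of $\Sigma_r^{1/2}z^{(r)}$, with $z^{(r)}$ radially symmetric and $\Sigma_r$ positive definite. For a filter $k$ put $\sigma_r^2=k^T\Sigma_rk$. The analogue of the usual variance condition for STC is

$$E\Big[\big((z^{(r)}_1)^2-(z^{(r)}_2)^2\big)f(\sigma_rz^{(r)}_1)\Big]\ne0,\qquad r=1,\dots,R. \tag{5}$$

**Theorem 7 (Second moments for mixtures).** *Let $m=1$, $d\ge8$ and $3\le R<(d-1)(d-4)/4$. Fix $k$, $f$, the positive mixture weights and the laws of the $z^{(r)}$. For almost every $(\Sigma_1,\dots,\Sigma_R)$ satisfying (5), no single-filter neuron with a different filter direction has the same matrix $E(xx^T\mid\text{spike})$.*

For $8\times8$ image patches the theorem allows 944 components. For comparison, the natural image model of Zoran and Weiss (2011) has 200. The eigenvectors of the STC matrix need not point along $k$ for such stimuli, but the second moments generically still determine it.

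## 7. Conclusion and directions for future work

Symmetry is what the classical decoders need. What the moments themselves need is the much weaker condition $\bar K=K$, which holds for many standard stimulus models and fails for most densities.

Our results concern exact recovery and leave quantitative questions open. The proof of theorem 1 gives no explicit bound on $n_0$. We have not estimated how fast the neighbourhood in theorem 1(b) shrinks with $n$, or compared the variance in theorem 2 with that of likelihood-based methods. Discrete stimuli and stimuli without an exponential moment are not covered.

## Appendix A. Proofs

### A.1. Preliminaries

The Fourier transform of $Pp$ is real analytic, because $p$ has an exponential moment. Hence

$$P\in\mathcal N_V\iff E[Pe^{iv\cdot x}]=0\ \ \forall v\in V\iff E[P\,(\Pi_Vx)^\alpha]=0\ \ \forall\alpha. \tag{6}$$

By (2), $\mathcal N_K$ is stable under multiplication by polynomials in $\Pi_{\bar K}x$, so (6) gives $\mathcal N_{\bar K}=\mathcal N_K$. Conversely, any subspace with these null polynomials lies in $\bar K$. Also,

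$$\bar K=X\iff\mathcal N_K=\{0\}, \tag{7}$$

since $\bar K=X$ and $P\in\mathcal N_K$ imply $EP^2=0$.

Identify $V$ with $\Pi_V$. Then $\mathcal G$ is an irreducible real algebraic set of dimension $D=m(d-m)$, and its proper algebraic subsets have measure zero. By (6), $\mathcal N_V^n$ is the kernel of a matrix with finitely many columns and with entries polynomial in $\Pi_V$. On a nonempty Zariski-open set this kernel has minimal dimension, and Cramer's rule gives a basis polynomial in $\Pi_V$.

We may equally describe $K$ as the column span of $k\in\mathbb R^{d\times m}$. For each $n$ we then obtain finitely many polynomials $P(x;k)$ which span $\mathcal N_K^n$ for almost every $k$ and satisfy

$$E\big[P(x;k)\,e^{i\,x\cdot ks}\big]=0\qquad\text{for all }k\text{ and all }s\in\mathbb R^m. \tag{8}$$

We use the following facts on semialgebraic sets and maps (Bochnak *et al* 1998, chapters 2 and 9).

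- A set has the same dimension as its Zariski closure, and taking its Euclidean closure adds only a set of lower dimension.
- Maps do not increase dimension, and injective maps preserve it.
- A family of sets of dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$.
- Outside a subset of lower dimension, a set is a smooth manifold and a map on it is smooth.

Call a set *constructible* if it is a finite Boolean combination of real algebraic sets.

**Lemma 8.** *A decreasing sequence of nonempty constructible sets has nonempty intersection.*

*Proof.* The Zariski closures stabilize, by Hilbert's basis theorem. Let $Z$ be an irreducible component of their final value. Each set in the sequence contains $Z$ minus a proper algebraic subset, which has lower dimension. Now $Z$ contains a manifold of dimension $\dim Z$, and countably many sets of lower dimension cannot cover it. □

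### A.2. The closure

*Proof of theorem 1(a).* The spaces $T_n(K)=\{w:(w\cdot x)\mathcal N_K^n\subset\mathcal N_K\}$ decrease to $\bar K$. By section A.1 there are nonempty Zariski-open sets $U_1\supset U_2\supset\cdots$ such that, on $U_n$, the dimension of $\mathcal N_K^n$ is minimal over $\mathcal G$ and $T_n(K)$ is the kernel of a polynomial matrix of constant rank. The dimensions of these kernels are constant from some $n_1$ onwards. So on the full-measure set $U=\bigcap U_n$ we have $\bar K=T_{n_1}(K)$, of constant dimension.

Put

$$c_n(K,V)=\dim\mathcal N_V^n-\dim(\mathcal N_V^n\cap\mathcal N_K^n).$$

This is the dimension of the image of $\mathcal N_V^n$ modulo $\mathcal N_K$, so it is nondecreasing in $n$. It is also the codimension of $W_K^n\cap W_V^n$ in $W_K^n$.

*Step 1: if $K\in U$ and $c_n(K,V)$ is bounded, then $V\subset\bar K$.* Let $\mathcal I=\mathcal N_K\cap\mathcal N_V$. By assumption $\mathcal I$ has finite codimension in $\mathcal N_V$. Since $\dim\mathcal N_K^n\le\dim\mathcal N_V^n$ for every $n$, it has finite codimension in $\mathcal N_K$ too.

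Fix $P\in\mathcal N_K$ and $v\in V$. For every polynomial $g$ in $\Pi_Kx$ we have $gP\in\mathcal N_K$. Hence $gP\in\mathcal I$ for an infinite-dimensional space of such $g$. For these $g$, the product $(v\cdot x)gP$ lies in $\mathcal N_V$. It therefore lies in $\mathcal I$ for some nonzero $g$, and then

$$g\cdot E\big((v\cdot x)P\mid\Pi_Kx\big)=0.$$

Because $p$ is a density, $g\ne0$ almost surely. Thus $(v\cdot x)P\in\mathcal N_K$. As $P$ was arbitrary, $v\in\bar K$.

*Step 2: a uniform order.* For $n\ge n_1$ let

$$C_n=\{(K,V):\ K\in U_n,\ V\not\subset T_{n_1}(K),\ c_n(K,V)\le D\}.$$

These sets decrease. They are constructible, being defined by rank conditions on polynomial matrices. Their intersection is empty by step 1. By lemma 8, $C_n$ is empty for all $n$ from some $n_0$ onwards.

*Step 3: counting dimensions.* Let $n\ge n_0$ and $K\in U$. For each $V\not\subset\bar K$, the space $W_K^n\cap W_V^n$ has codimension at least $D+1$ in $W_K^n$. The union over these $V$ is a semialgebraic set of dimension less than $\dim W_K^n$, so a nonzero polynomial on $W_K^n$ vanishes on it. If some $V\not\subset\bar K$ is compatible with $(K,f)$, then $\mu^n(K,f)$ belongs to this union. □

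*Proof of theorem 1(b).* The convex set $Z=\{\mu^n(K,g):0\le g\le1\}$ contains $0$ and spans $W_K^n$. The point $\mu=\mu^n(K,f)$ is interior to $Z$ in $W_K^n$. Otherwise $f$ would maximize $E[Pg]$ over $g$ for some $P\in\mathcal P_n\setminus\mathcal N_K^n$. That would force $f\in\{0,1\}$ almost everywhere on the event $E(P\mid\Pi_Kx)\ne0$, which has positive probability.

Choose a simplex in $Z$ with $\mu$ in its interior and vertices $\mu^n(K,g_j)$. After a small perturbation we may take the $g_j$ continuous. Consider the neurons with subspace $V$ and firing probabilities $g_j(\Pi_K\Pi_Vx)$.

In both cases of the statement $\mathcal N_K^n\subset\mathcal N_V^n$, so their moment vectors lie in $W_K^n$. These vectors converge to the vertices as $V\to K$. For $V$ close to $K$, therefore, $\mu$ is a convex combination of them. The same combination of the nonlinearities shows that $V$ is compatible. □

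*Proof of theorem 1(c).* The spike count has the same binomial law for both neurons, and tends to infinity in probability. Given the count, the other entries of $N\hat\mu^n$ are a sum of i.i.d. copies of $\psi(x)$. Here $\psi$ lists the nonconstant monomials of degree at most $n$, and $x$ has the spike-triggered density. The mean of $\psi(x)$ is the same for both neurons, and both covariances are nonsingular.

The partial derivatives of $\psi$, taken at all points, span the target space. So for some $j$ the polynomial map $(x_1,\dots,x_j)\mapsto\sum_i\psi(x_i)$ is a submersion almost everywhere, and the sum of $j$ copies has a density.

Prokhorov's theorem states that if i.i.d. vectors have finite nonsingular covariance and some partial sum has a density, then the central limit theorem holds in total variation (see Bally and Caramellino 2016 for the multivariate form). Here the two limits are nondegenerate centred Gaussians. The total variation distance between the two laws of $\hat\mu^n$ thus has upper limit less than one. An estimator consistent for both neurons would force it to tend to one. □

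*Proof of theorem 2.* Let $\mathcal E=\{(K,\mu):K\in U_n,\ \mu\in W_K^n\}$, a vector bundle over $U_n$. Let $\mathcal E'$ consist of the pairs for which $\mu$ lies in no other $W_V^n$. It is semialgebraic and has full measure by step 3, so its complement has lower dimension.

The projection $(K,\mu)\mapsto\mu$ is injective on $\mathcal E'$. Its image $\mathcal W'$ has dimension $\dim\mathcal E$ and carries a semialgebraic map $\Delta:\mu\mapsto K$.

By (6), $W_V^n$ is spanned by vectors depending continuously on $V$. Hence $\mathcal W'$ is dense in $\mathcal W=\bigcup_VW_V^n$, and the closure of $\mathcal W\setminus\mathcal W'$ has lower dimension. Therefore, for $(K,\mu)$ outside a lower-dimensional semialgebraic subset of $\mathcal E$, the set $\mathcal W$ coincides with $\mathcal W'$ near $\mu$, it is a smooth manifold there, and $\Delta$ is smooth. This covers almost every $K$ and typical $f$.

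For $\hat\mu^n$ near such a $\mu$, the estimator $\hat K$ is $\Delta$ composed with the nearest-point projection onto this manifold. That map is smooth, so the central limit theorem and the delta method give the result. □

### A.3. Differential equations

*Proof of theorem 3.* For $m=1$, (8) says that $E[P(x;k)(k\cdot x)^j]=0$ identically in $k$, for all $j$. Each part of $P$ homogeneous in $k$ satisfies the same identities, so we may assume $P=\sum_{|\beta|=r}Q_\beta(x)k^\beta$. For such $P$, (8) is equivalent to

$$\sum_{|\beta|=r}\xi^\beta E[Q_\beta e^{i\xi\cdot x}]=0\qquad\forall\xi,$$

which is the Fourier transform of (3). This proves the first claim.

Now differentiate the moment identities in $k$ along $w$, and write $P_w=(w\cdot\nabla_k)P$. We obtain $EP_w=0$ and

$$E[P_w\,(k\cdot x)^{j+1}]=-(j+1)\,E[(w\cdot x)P\,(k\cdot x)^j],\qquad j\ge0.$$

By (6), $P_w\in\mathcal N_k$ if and only if $(w\cdot x)P\in\mathcal N_k$. This is the second claim, and the last follows from (7). □

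*Proof of proposition 4.* Applying theorem 3 to the symbol $k\cdot Ax$ gives

$$w\cdot Ax\in\mathcal N_k\qquad\text{for all }w\in\bar k. \tag{9}$$

(a) Let $\Sigma=Exx^T$, which is nonsingular. By invariance, $A\Sigma$ is skew-symmetric. Multiplying (9) by $v\cdot x$ with $v\in\bar k$ and taking expectations gives $w^TA\Sigma v=0$. A subspace on which a skew form of rank $\rho$ vanishes has dimension at most $d-\rho/2$.

(b) Let $M_j(k)=E(k\cdot x)^j$. By (9), $A^T\bar k$ is orthogonal to every $\nabla M_j(k)$. It thus suffices that $d-1$ of these gradients be independent at some $k$, and hence at almost every $k$. This is an open condition on $p$.

In suitable complex coordinates the group rotates $z_1,\dots,z_{d/2}$ at speeds proportional to positive integers $\nu_j$. The $d-1$ homogeneous invariants $|z_j|^2$ and $\operatorname{Re}(z_j^{\nu_1}\bar z_1^{\nu_j})$, the latter for $j\ge2$, have independent gradients almost everywhere. Raising them to suitable powers gives invariants $I_i$ with the same property and with distinct degrees $j_i$.

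Any finitely many moments on the ball can be prescribed by a polynomial weight. Choose a polynomial $h$ with $\int h=0$ and $\int(k\cdot x)^{j_i}h(x)\,dx=I_i(k)$, and average it over the group, which preserves these identities.

Add $\epsilon h$ to the uniform density. At a suitable $k$, some maximal minor of $(\nabla M_{j_i})_i$ is then a polynomial in $\epsilon$ with nonzero leading coefficient. A small $\epsilon$ gives an invariant density $p_0$ at which this minor is nonzero. On the segment from any invariant density to $p_0$ the minor is a nonzero polynomial, so the condition holds on a dense set. □

### A.4. Holonomic ensembles

*Proof of theorem 5(a).* We use the dimension count of Bernstein, as applied to elimination by Zeilberger (1990). Fix $u\ne0$ orthogonal to $K$. The number of distributions $x^\alpha\partial_u^jp$ with $|\alpha|+j\le n$ grows like $n^{d+1}$, while their span has dimension $O(n^d)$. Hence $Lp=0$ for some

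$$L=\sum_{j=0}^Ja_j(x)\,\partial_u^j$$

with polynomial coefficients and $a_J\ne0$.

Let $L^*Q=\sum_j(-\partial_u)^j(a_jQ)$. Then $E[L^*Q]=0$ for test functions $Q$. A cutoff extends this to polynomials, since all moments are finite. As $L^*$ commutes with multiplication by polynomials in $\Pi_Kx$, (6) shows that $L^*Q\in\mathcal N_K$ for every polynomial $Q$.

Let $w\in\bar K$. Then $(w\cdot x)^aL^*\big((w\cdot x)^bQ\big)$ has mean zero for all $a,b\ge0$. The $J$-fold commutator of $L^*$ with multiplication by $w\cdot x$ is multiplication by $J!\,(-u\cdot w)^Ja_J$. Applying it to $Q=a_J$ gives

$$(u\cdot w)^J\,E a_J^2=0.$$

Since $Ea_J^2>0$, we have $J\ge1$ and $u\cdot w=0$. As $u\perp K$ was arbitrary, $w\in K$. □

*Proof of theorem 5(b).* Let $Y$ be the span of the $e_i$ with $q_i$ not holonomic. The joint density of the remaining coordinates is holonomic. So the preceding argument applies to every $u$ orthogonal to both $K$ and $Y$, and gives $\bar K\subset K+Y$.

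Conversely, suppose that $q_1$ is not holonomic, and let $\varphi$ be its characteristic function. Take $P$ as in (8) and write $P=\sum_jx_1^jP_j(x';k)$, where $x'=(x_2,\dots,x_d)$. Let $\kappa\in\mathbb R^m$ be the first row of $k$, and let $k'$ be the other rows. By independence,

$$\sum_j(-i)^j\varphi^{(j)}(\kappa\cdot s)\,G_j=0,\qquad G_j=E\big[P_j(x';k)\,e^{i\,x'\cdot k's}\big].$$

For fixed $k'$ and $s\neq0$, each $G_j$ is a polynomial in $\kappa$. Moving $\kappa$ along any line parallel to $s$ gives a linear differential equation for $\varphi$ with polynomial coefficients. It must be trivial, so every $G_j$ vanishes identically. Consequently

$$E[x_1P\,e^{i\,x\cdot ks}]=\sum_j(-i)^{j+1}\varphi^{(j+1)}(\kappa\cdot s)\,G_j=0.$$

Thus $e_1\in\bar K$ for almost every $K$. □

*Proof of theorem 5(c).* Let $n$ be the order given by theorem 1(a) for $m+1$ i.i.d. coordinates. For $j>m$ put $I=\{1,\dots,m,j\}$, and let $K_I$ be the projection of $K$ onto these coordinates. Almost every $K$ is a graph over the first $m$ coordinates, and is then determined by the hyperplanes $K_I$.

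By independence, $p(\text{spike}\mid x_I)$ is an LN neuron with subspace $K_I$. Its moment vector is the restriction of $\mu^n(K,f)$ to polynomials in $x_I$. For such a polynomial, $E[Pe^{i\,x\cdot ks}]$ equals the corresponding transform for $x_I$ times a factor which is nonzero near $s=0$. So $P$ is null for $K$ exactly when it is null for $K_I$. The restriction map $W_K^n\to W_{K_I}^n$ is therefore onto, and typical $f$ give typical reduced neurons.

If $V$ is compatible with $(K,f)$, every hyperplane containing $V_I$ is compatible with the reduced neuron. By theorems 1(a) and 5(a), $V_I=K_I$ for every $j$. Hence $V=K$. □

*The example.* Away from $0$ and $\pm L$ we have $(t\,d/dt)^jq=R_j(|t|^\gamma)\,q$, where $R_j$ is a polynomial of degree exactly $j$. If $\gamma$ is irrational, $t^\gamma$ is transcendental over $\mathbb R(t)$. There is then no differential equation with polynomial coefficients, even on $(0,L)$.

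If $\gamma=a/b$, then $y=|t|^\gamma$ satisfies $y^{2b}=t^{2a}$, so $R_0(y),\dots,R_{2b}(y)$ are linearly dependent over $\mathbb R[t]$. The resulting operator sends $q$ to a distribution with finite support, which is annihilated by multiplication by a nonzero polynomial. Thus $q$ is holonomic. Now apply theorems 1 and 5(b). □

*Failure for most densities.* For fixed $n$, we have $\mathcal N_k^n=\{0\}$ for almost every $k$ if some maximal minor of the matrix $\big(E[x^\alpha(k\cdot x)^j]\big)_{j\ge0,\,|\alpha|\le n}$ is nonzero at some $k$. This condition on $p$ is open in $L^1$. By theorem 5(b) and (7), it holds for a product of nonholonomic densities. It is therefore dense, since minors are polynomials along segments. Intersecting over $n$ gives a residual set. Finally, $\mathcal N_K\subset\mathcal N_k$ for $k\in K$, so (7) gives $\bar K=X$ for almost every $K$. □

### A.5. Low orders

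*Proof of theorem 6(a).* It suffices to treat $m=1$, and so to show that every symbol $P(x;k)$ of degree at most two in $x$ vanishes. Let $[a_i,b_i]$ be the convex hull of the support of $x_i$. We have $E[P(x;k)e^{s\,k\cdot x}]=0$ for all real $s$.

Take $k$ in an open orthant. As $s\to\infty$, the law proportional to $e^{s\,k\cdot x}p(x)$ concentrates at the corresponding vertex of the box $\prod[a_i,b_i]$. So $P$ vanishes at that vertex for $k$ in the orthant, and hence for all $k$. A quadratic vanishing at every vertex has the form

$$P(x;k)=\sum_ic_i(k)\,(x_i-a_i)(b_i-x_i).$$

Here the $c_i$ are polynomials. By independence,

$$\sum_ic_i(k)\,\rho_i(sk_i)=0,\qquad \rho_i(\xi)=\frac{E[(x_i-a_i)(b_i-x_i)e^{\xi x_i}]}{Ee^{\xi x_i}}. \tag{10}$$

Suppose $c_i\not\equiv0$. Fixing $s=1$ and the other coordinates of $k$ in (10) shows that $\rho_i$ is a rational function. It is positive and finite on the real line and tends to zero at infinity, so it has a nonreal pole.

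For almost every $k$, the nonzero terms of (10), regarded as rational functions of $s$, have disjoint nonempty sets of poles. They cannot sum to zero. Hence $P=0$, and theorem 1(b) gives the last assertion. □

*Proof of theorem 6(b).* Integration by parts gives the identity $E[x_ih]=\frac12E[(1-x_i^2)\partial_ih]$, of the type studied by Stein (1986). For smooth $f$ it yields

$$E[x_i(1-x_j^2)f(k\cdot x)]=\tfrac12k_i\,E[(1-x_i^2)(1-x_j^2)f'(k\cdot x)].$$

The last expectation is symmetric in $i$ and $j$. So $k_jx_i(1-x_j^2)-k_ix_j(1-x_i^2)$ is a null polynomial of $k$, which is (4).

If $k_i=0$, then $S_{ij}=0$ by independence. Otherwise, suppose $k_i>0$ and $f$ is nondecreasing; the other cases differ only in sign. Given the other coordinates, $x_if(k\cdot x)$ has nonnegative mean. This mean is positive whenever the open interval swept out by $k\cdot x$, as $x_i$ varies, contains a point of increase of $f$. Such a point exists in the interior of the range of $k\cdot x$, so this happens with positive probability. Thus $S_{ij}>0$. □

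*Proof of theorem 7.* By radial symmetry of each $z^{(r)}$,

$$E[xx^Tf(k\cdot x)]=\sum_r\big(a_r\Sigma_r+b_r\Sigma_rkk^T\Sigma_r\big),$$

where $a_r$ and $b_r$ depend on $\Sigma_r$ only through $\sigma_r$. Condition (5) says that every $b_r\neq0$. By Fubini's theorem we may fix the $\sigma_r$, and hence $a$ and $b$.

Let $\mathcal S$ be the set of tuples $(\Sigma_r)$ with these $\sigma_r$ for which the projections of the $\Sigma_rk$ onto $k^\perp$ have rank $\min(R,d-1)$. This is an open set of full measure among tuples with the given $\sigma_r$.

Suppose a filter $v$ not parallel to $k$ gives the same spike-triggered second moments. Then the displayed matrix has the same form with $v$ in place of $k$ and some coefficients $a',b'\in\mathbb R^R$. Let $H=\{k,v\}^\perp$, and put

$$B_r=\Pi_H\Sigma_r\Pi_H,\qquad y_r=\Pi_H\Sigma_rk,\qquad u_r=\Pi_H\Sigma_rv.$$

For fixed $v$, these form part of a linear coordinate system on $\mathcal S$. Compressing the matrix equality to $H$ gives

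$$\sum_r(a_r-a'_r)B_r+\sum_rb_ry_ry_r^T-\sum_rb'_ru_ru_r^T=0. \tag{11}$$

If $a'\ne a$, equation (11) determines one $B_r$ from the other coordinates. Its solutions have codimension $(d-1)(d-2)/2$ in $\mathcal S$. By the bound on $R$, this exceeds $d-1+2R$, the number of parameters in $(v,a',b')$.

If $a'=a$, only $d-1+R$ parameters remain. The $y_r$ span a space of dimension at least $\rho=\min(R,d-1)-1$. The image of the derivative of (11) with respect to $(y_r)$ contains $y\eta^T+\eta y^T$ for every $y$ in this span and every $\eta\in H$. So the solutions have codimension at least

$$\rho(d-2)-\tfrac12\rho(\rho-1).$$

For $R\ge d-1$ this is $(d-1)(d-2)/2$, as before. For $3\le R\le d-1$, its excess over $d-1+R$ is concave in $R$. The excess equals $d-7$ at $R=3$ and $(d-1)(d-6)/2$ at $R=d-1$, so it is positive throughout.

In both cases, the union of the solution sets over all parameters is a semialgebraic set of positive codimension in $\mathcal S$. It therefore has measure zero. □
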